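# Which Labels Maximize Sliced Mutual Information? Spheres, Hyperplanes and Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The sliced mutual information (SMI) between features and labels has been proposed as a measure of linearly usable information. In this paper, we fix the features to be standard Gaussian in high dimension and find the binary labels with the largest SMI. For clean labels, every maximizer is asymptotically a threshold on the norm of the features, which linear classifiers predict at chance level. Label noise changes the answer twice. The optimal decision boundary is asymptotically a centered sphere up to the flip probability $\frac12-\frac14\sqrt{\pi(3-\sqrt3)}\approx0.10\%$, and then an off-center sphere up to $\frac12-\frac14\sqrt\pi\approx5.69\%$. Beyond that level, hyperplanes through the origin are the exact and only maximizers in all sufficiently large dimensions. We also treat fixed unequal class proportions, for which hyperplanes are never optimal in dimension four or more.

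## 1 INTRODUCTION

Sliced mutual information (SMI) averages mutual information (MI) over one-dimensional random projections (Goldfeld and Greenewald, 2021). Wongso et al. (2023) apply it to the features and labels of deep neural networks. They bound it from below in terms of margin and intrinsic dimensionality, and they track it during training with noisy labels. Their analysis gives conditions under which SMI is large. We ask the extremal question: *for given features, which labels have the largest SMI?* We answer it for high-dimensional isotropic Gaussian features.

**On usable information.** Wongso et al. (2023) interpret SMI as the *average* information available to a linear readout, in contrast with the *largest* usable information of Xu et al. (2020). This suggests that linearly separable labels should maximize SMI. We show that, without label noise, the labels that maximize the average reveal asymptotically nothing to even the best projection.

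**On label noise.** Noise lowers the SMI of every informative labeling, but it also changes their ranking. Linearly separable labels become optimal once the noise passes an explicit threshold.

**Related work.** Our question is a sliced version of the most informative bit problem of Courtade and Kumar (2014). For the Boolean cube under bit flips, several recent preprints prove that a single coordinate is optimal (Chen et al., 2026; Kramer and Saglam, 2026; Ky and Tran, 2026; Mahdavifar and Beirami, 2026). The closest result to ours is that of Kindler et al. (2015), in the line of Borell (1985): if a Gaussian vector is observed through Gaussian noise, halfspaces are most informative at every fixed mean. Heilman (2021) studies balls as candidate maximizers of noise stability, under a symmetry constraint that excludes halfspaces. In our problem spheres beat halfspaces without any constraint.

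For SMI itself, Goldfeld et al. (2022) compute the leading high-dimensional term for jointly Gaussian pairs. Semenenko et al. (2025) show by examples, in which the features vary, that SMI can prefer redundancy to linearly extractable structure. Neither work optimizes over labels. Our proofs start from the classical singular value decomposition of the weighted Radon transform (Davison, 1981) and from Edgeworth expansions. We derive the forms that we need.

**Contributions.** We establish the following.

1. We find the maximum SMI over all binary labels up to $o(d^{-2})$, and the limiting shape of all maximizers, at every noise level.
2. We compute the limiting accuracy of the best linear classifier on these labels. For clean labels it is $1/2$.
3. Above a sharp noise threshold, we prove that hyperplanes are exactly optimal in large dimensions.
4. For fixed unequal class proportions, we show that the maximizers approach centered spheres, except possibly at one noise level, where the minority class changes sides.

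## 2 SMI FOR GAUSSIAN FEATURES

**Overview.** We set up the problem and show that hyperplanes and spheres have the same SMI to leading order.

**Preliminaries.** Throughout, $X\sim\mathcal N(0,I_d)$, $\theta$ is uniform on $\mathbb S^{d-1}$, and information is measured in nats. By Theorem 2 of Wongso et al. (2023), $d$ may be read as the intrinsic dimensionality of features lying in a larger space. The standard normal density and distribution function are $\phi$ and $\Phi$. We put $F=2\Phi-1$ and $w_0=\sqrt{2/\pi}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|=\|\cdot\|_2$. Limits are taken as $d\to\infty$. Constants $c,C>0$, and those in $O(\cdot)$, may depend on fixed parameters such as the noise level, but not on $d$ or on the labels.

### 2.1 Labelings and Spherical Scores

**Definition 1. *Labeling:*** *A labeling is a measurable function $f:\mathbb R^d\to[-1,1]$. Its clean label $Y_0\in\{\pm1\}$ satisfies $\mathbb E[Y_0|X]=f(X)$. The observed label $Y$ is $Y_0$ flipped independently with probability $\epsilon\in[0,1/2)$. We write*
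$$S(f)=SI(X;Y)=\mathbb E_\theta\, I(\theta^TX;Y),\qquad \mu=\mathbb Ef,\qquad \rho=1-2\epsilon .$$

Let $Rf(\theta,t)=\mathbb E[f(X)\mid\theta^TX=t]$, where $t\sim\mathcal N(0,1)$ is independent of $\theta$. Then
$$S(f)=\mathbb E\psi(Rf)-\psi(\mu),\qquad \psi(u)=\tfrac12\sum_{\pm}(1\pm\rho u)\ln(1\pm\rho u),\tag{1}$$
and $\psi''(u)=\rho^2/(1-\rho^2u^2)$.

**Definition 2. *Spherical score:*** *Let $Q(x)=(|x|^2-d)/\sqrt{2d}$. For a unit vector $e$ and $b\in[-1,1]$, set*
$$L_{e,b}(x)=a\,e^Tx+b\,Q(x),\qquad a=\sqrt{1-b^2}.$$

The level sets of $L_{e,b}$ are hyperplanes if $b=0$. Otherwise they are spheres whose center is at distance $(a/|b|)\sqrt{d/2}$ from the origin. The score has mean zero, variance one, and third and fourth cumulants
$$\kappa_3=\sqrt{2/d}\;b(3-b^2),\qquad \kappa_4=12\,b^2(2-b^2)/d.\tag{2}$$

### 2.2 SMI in High Dimensions

The functions $x_1,\dots,x_d,Q$ are orthonormal. The projection of $f$ on their span can therefore be written as $wL_{e,b}$, where $w\ge0$ and $w^2=|\mathbb E[fX]|^2+\mathbb E[fQ]^2$. We call $(w,e,b)$ the *parameters* of $f$. The following expansion is proved in Appendix A.1.

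**Proposition 1. *(Uniform expansion)*** *Fix $\mu_0<1$. Uniformly over labelings with $|\mu|\le\mu_0$,*
$$S(f)=\frac{\psi''(\mu)}{2d}\,w^2+\frac{\psi'''(\mu)}{6d}\,w^3\kappa_3+O(d^{-2}).\tag{3}$$

**Remark 1. *(Why spheres compete)*** The role of the norm in typical projections is well known (Diaconis and Freedman, 1984). Here a slice retains, on average, exactly a fraction $1/d$ of the variance of both $e^TX$ and $Q(X)$. Gaussian noise that retains $1/d$ of the former retains only $1/d^2$ of the latter. Every spherical score is nearly normal, so all spheres and hyperplanes with the same class proportions tie at order $1/d$. The maximizer is decided by the later terms.

## 3 CONNECTION TO LABEL NOISE AND CLASS IMBALANCE

**Overview.** We first maximize $S$ over all labelings, and then over labelings with a prescribed mean. In both problems maximizers exist for $d\ge5$ (Appendix A.1).

### 3.1 SMI and Label Noise

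Put $\lambda=2\rho^2/\pi$ and $K=3-6\lambda+4\lambda^2>0$, and define
$$\Pi(B)=\frac{K\,B(3-B)^2}{18(1-\lambda)}-(1-\lambda)B(2-B),\qquad B_*=\min\Big\{1,\ \max\Big\{0,\frac{6\lambda-3}{K}\Big\}\Big\}.$$
Then $B_*=1$ exactly when $\epsilon\le\epsilon_1$, and $B_*=0$ exactly when $\epsilon\ge\epsilon_2$, where
$$\epsilon_1=\tfrac12-\tfrac14\sqrt{\pi(3-\sqrt3)}\approx0.00104,\qquad \epsilon_2=\tfrac12-\tfrac14\sqrt\pi\approx0.05689 .$$
The next three results are proved in Appendices A.3–A.5.

**Theorem 1. *(The most informative labels)*** *For every fixed $\epsilon\in[0,1/2)$,*
$$\max_fS(f)=\frac{\lambda}{2d}\left(1+\frac{3\lambda/2+\Pi(B_*)+o(1)}{d}\right).$$
*A hyperplane through the origin has the same expansion with $\Pi(B_*)$ replaced by $0$, and $\Pi(B_*)>0$ when $\epsilon<\epsilon_2$. For any sequence of maximizers $f$, there are unit vectors $e$ such that, after exchanging the two labels if necessary,*
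$$\Big\|f-\operatorname{sgn}\big(\sqrt{1-B_*}\;e^Tx+\sqrt{B_*}\;Q\big)\Big\|_1\to0 .$$

**Corollary 1.1. *(Linear predictability)*** *For any sequence of maximizers, the best accuracy with which $Y_0$ can be predicted from a single linear projection of $X$ tends to*
$$1-\tfrac1\pi\arcsin\sqrt{B_*}.$$
*If $\epsilon\le\epsilon_1$, then moreover $\sup_\theta I(\theta^TX;Y)\to0$.*

Table 1: Limiting shape of the maximizers, evaluated from the formulas above.

| Flip probability | Boundary | $B_*$ | Best linear accuracy on $Y_0$ |
|---|---|---|---|
| $\epsilon\le\epsilon_1$ | centered sphere | 1 | 50% |
| 1% | off-center sphere | 0.81 | 64% |
| 3% | off-center sphere | 0.42 | 78% |
| 5% | off-center sphere | 0.10 | 90% |
| $\epsilon\ge\epsilon_2$ | hyperplane | 0 | 100% |

An asymptotic expansion cannot rule out improvements on sets of very small probability. Above $\epsilon_2$, a separate argument does.

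**Theorem 2. *(Exact optimality of hyperplanes)*** *For every $\epsilon\in(\epsilon_2,1/2)$ there is $d_0$ such that, for $d\ge d_0$, the maximizers of $S$ are precisely the labelings $\operatorname{sgn}(e^Tx)$, up to null sets.*

**Remark 2. *(Balanced classes)*** For $\epsilon<\epsilon_2$, the maximizers have a small imbalance, with $|\mu|$ of order $d^{-1/2}$. If $\mu=0$ is imposed, the limiting shape in Theorem 1 holds with $B_*$ replaced by $\max\{0,6\lambda-3\}$, so the threshold $\epsilon_2$ is unchanged. Appendix A.3 gives both facts.

### 3.2 SMI and Class Imbalance

One-vs-all labels have unequal class proportions. For $|\mu|<1$, define $s=s(\mu)$ by $F(s)=-\mu$, and put
$$A(s)=\frac{2\rho^2\phi(s)^2}{1-\rho^2F(s)^2},\qquad \Gamma(s)=s-\frac{4\rho^2\phi(s)F(s)}{1-\rho^2F(s)^2}.$$
See Appendices A.6 and A.7 for the proofs of the following results.

**Theorem 3. *(Unequal classes)*** *Fix $\epsilon\in[0,1/2)$ and $p\in(0,1/2)$, and let $\mu=2p-1$. Among labelings with $P(Y_0=1)=p$,*
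$$\max S=\frac{A(s)}d\left(1+\frac{2\sqrt2\,|\Gamma(s)|}{3\sqrt d}\right)+O(d^{-2}),$$
*whereas a hyperplane has $S=A(s)/d+O(d^{-2})$. As $\epsilon$ increases through $(0,1/2)$, $\Gamma(s)$ changes sign exactly once, from negative to positive. Every sequence of maximizers satisfies:*

1. *If $\Gamma(s)<0$, then $\|f-\operatorname{sgn}(-Q-s)\|_1\to0$. The minority class lies inside a centered sphere.*
2. *If $\Gamma(s)>0$, then $\|f-\operatorname{sgn}(Q-s)\|_1\to0$. The minority class lies outside a centered sphere.*

For $p=0.1$ the change occurs at $\epsilon\approx0.018$. At $\epsilon=0.2$, the relative advantage of the sphere is about $0.96/\sqrt d$.

**Proposition 2. *(Hyperplanes are never optimal for unequal classes)*** *Let $d\ge4$, $\epsilon\in[0,1/2)$ and $p\in(0,1/2)$. No hyperplane maximizes $S$ subject to $P(Y_0=1)=p$.*

## 4 REFLECTIONS

**Summary of Contributions:** As label noise grows, the SMI-maximizing boundary for Gaussian features moves from a centered sphere, through off-center spheres, to a hyperplane. The optimality of halfspaces under Gaussian noise therefore does not carry over to slicing, unless the labels are themselves noisy enough.

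**SMI and Usable Information:** For clean labels, a hyperplane through the origin has max-sliced MI (Tsur et al., 2023) equal to $\ln2$, the largest possible value. The SMI maximizers have max-sliced MI tending to zero. Thus the average and the largest usable information can rank labels in opposite orders, even when the features are fixed and have no redundancy.

**Limitations:** The optimal shapes differ on sets of constant probability, but their relative advantage in SMI is of order $1/d$ in Theorem 1 and $d^{-1/2}$ in Theorem 3. Spherical maximizers are identified only up to $o(1)$ in $L^1$, and $d_0$ is not explicit. We do not decide exact optimality at $\epsilon=\epsilon_2$, or the limiting shape in Theorem 3 when $\Gamma(s)=0$. The tie in Remark 1 uses isotropy and Gaussianity, and we make no claim about trained network features.

## References

C. Borell. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrsch. Verw. Gebiete*, 70:1–13, 1985.

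Z. Chen, A. Gohari, A. Javanmard, et al. A proof of the most informative Boolean function conjecture. arXiv:2609.24931, 2026.

T. A. Courtade and G. R. Kumar. Which Boolean functions maximize mutual information on noisy inputs? *IEEE Trans. Inf. Theory*, 60(8):4515–4525, 2014.

M. E. Davison. A singular value decomposition for the Radon transform in $n$-dimensional Euclidean space. *Numer. Funct. Anal. Optim.*, 3(3):321–340, 1981.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12(3):793–815, 1984.

Z. Goldfeld and K. Greenewald. Sliced mutual information: A scalable measure of statistical dependence. In *NeurIPS*, 2021.

Z. Goldfeld, K. Greenewald, T. Nuradha, et al. $k$-sliced mutual information: A quantitative study of scalability with dimension. arXiv:2206.08526, 2022.

S. Heilman. Low correlation noise stability of symmetric sets. *J. Theoret. Probab.*, 34, 2021. arXiv:1511.00382.

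S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

G. Kindler, R. O'Donnell, and D. Witmer. Remarks on the most informative function conjecture at fixed mean. arXiv:1506.03167, 2015.

D. Kramer and M. Saglam. On the most informative Boolean function under noise. arXiv:2611.05430, 2026.

V. K. Ky and T. Tran. Dictators are most informative. arXiv:2609.24184, 2026.

H. Mahdavifar and A. Beirami. The most informative bit and beyond: A proof of the Courtade–Kumar conjecture and multibit extensions. arXiv:2609.26444, 2026.

G. Pólya. Remarks on computing the probability integral in one and two dimensions. In *Proc. Berkeley Symp. Math. Statist. Probab.*, 1949.

A. Semenenko, I. Butakov, A. Frolov, et al. Curse of slicing: Why sliced mutual information is a deceptive measure of statistical dependence. arXiv:2506.04053, 2025.

D. Tsur, Z. Goldfeld, and K. Greenewald. Max-sliced mutual information. arXiv:2309.16200, 2023.

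S. Wongso, R. Ghosh, and M. Motani. Using sliced mutual information to study memorization and generalization in deep neural networks. In *AISTATS*, PMLR 206, 2023.

Y. Xu, S. Zhao, J. Song, et al. A theory of usable information under computational constraints. In *ICLR*, 2020.

---

# SUPPLEMENTARY MATERIAL

## A ON THE THEORY

We write $x=(x_1,z)$ with $z\in\mathbb R^{d-1}$, and $Z$ for a standard normal variable. The monic Hermite polynomials are $He_n$. The operator $N$ multiplies the degree-$n$ Hermite component of a function by $n$. We use Gaussian hypercontractivity (Janson, 1997, Chapter 5): a polynomial $u(X)$ of degree at most $n$ satisfies $\|u\|_q\le(q-1)^{n/2}\|u\|$ for $q\ge2$.

### A.1 Proof of Proposition 1

Let $\mathcal P_j$ be the space of polynomials of degree at most $j$ in $(x_1,\dots,x_d,Q)$. Let $\mathcal V_j$ be the orthogonal complement of $\mathcal P_{j-1}$ in $\mathcal P_j$, and let $f_j$ be the projection of $f$ on $\mathcal V_j$. Thus $f_0=\mu$ and $f_1=wL_{e,b}$.

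**Lemma 1.** *Let $d\ge5$, $f\in L^2$ and $2\le q<\infty$.*

*(a) The functions $Rf_j$ are orthogonal, $\|Rf_1\|^2=\|f_1\|^2/d$, and $\|Rf_j\|_q\le C_{j,q}\,d^{-j/2}\|f_j\|$.*

*(b) $\|Rf_{\ge3}\|^2\le Cd^{-3}\|(1+N)^{-1}f\|^2$.*

*(c) If $|f|\le1$, then $\|Rf_{\ge2}\|_q\le C_q/d$.*

*Proof.* For a homogeneous polynomial $u$ of degree $n$, the function $\tilde u=\exp(-\nabla^2/2)u$ has pure Hermite degree $n$. It satisfies $\|\tilde u\|^2=u(\partial)u$ and $R\tilde u=u(\theta)He_n(t)$. The last identity can be checked on the spanning family $u=(e^Tx)^n$, for which $\tilde u=He_n(e^Tx)$.

Every $u$ is a sum of terms $|x|^{2k}H$, where $H$ is a homogeneous harmonic polynomial of degree $\ell$ and $n=2k+\ell$. We have $\nabla^2(|x|^{2k}H)=2k(d+2\ell+2k-2)|x|^{2k-2}H$. Hence, for $u=|x|^{2k}H$, the function $\tilde u$ is $H$ times a monic polynomial of degree $k$ in $|x|^2$, and
$$\|\tilde u\|^2=2^kk!\prod_{i=0}^{k+\ell-1}(d+2i)\cdot\mathbb EH(\theta)^2 .$$
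Let $H$ range over an orthogonal basis of spherical harmonics. The resulting functions $\tilde u$ form an orthogonal basis of $L^2$, and their images $H(\theta)He_n(t)$ are orthogonal. Those with $k+\ell\le j$ span $\mathcal P_j$, so those with $k+\ell=j$ span $\mathcal V_j$. For the latter,
$$\frac{\|R\tilde u\|^2}{\|\tilde u\|^2}=\frac{(j+k)!}{2^kk!\prod_{i=0}^{j-1}(d+2i)}\le\Lambda_j:=\prod_{i=0}^{j-1}\frac{2i+1}{d+2i},$$
because the middle expression is nondecreasing in $k\in\{0,\dots,j\}$. For $j=1$ it equals $1/d$ for both values of $k$. This proves (a) for $q=2$.

For homogeneous $u$, polar coordinates give $\|u(\theta)\|_q/\|u(\theta)\|\le\|u(X)\|_q/\|u(X)\|$. Since $Rf_j$ is an orthogonal sum of terms $u(\theta)He_n(t)$ with $n\le2j$, hypercontractivity gives (a) for all $q$.

For $j\ge3$ and $d\ge5$, telescoping gives $\Lambda_j\le945\,d^{-3}/((2j+1)(2j+3))$. Since $n\le2j$, this proves (b).

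For (c), let $U=Rf_{>J}$ with $J=\lceil2q\rceil$. Then $\|U\|\le\Lambda_{J+1}^{1/2}\le Cd^{-q}$. Also $\|U\|_{2q-2}\le C$, by (a) and $|Rf|\le1$. Hence $\mathbb E|U|^q\le\|U\|\,\|U\|_{2q-2}^{q-1}\le Cd^{-q}$. Part (a) handles $j=2,\dots,J$. □

The spaces $\mathcal V_j$ are finite-dimensional and $\Lambda_j\to0$ as $j\to\infty$, so $R$ is compact. By (1), $S$ is weakly continuous on the weakly compact set of labelings. Maximizers therefore exist, with or without a prescribed mean.

We have $RL_{e,b}=a(e^T\theta)t+b(t^2-1)/\sqrt{2d}$. Direct computation gives
$$\mathbb E(RL)^2=\frac1d,\qquad \mathbb E(RL)^3=\frac{\kappa_3}d,\qquad \mathbb E(RL)^4=\frac9{d^2}+\frac{\kappa_4}{2d}+O(d^{-3}).\tag{4}$$
Let $U=Rf-\mu$. By Lemma 1 and (4),
$$\mathbb EU=0,\quad \mathbb EU^2=\frac{w^2}d+O(d^{-2}),\quad \mathbb EU^3=\frac{w^3\kappa_3}d+O(d^{-2}),\quad \mathbb EU^4=O(d^{-2}).$$
The function $\psi$ is bounded on $[-1,1]$ and smooth in the interior, also when $\rho=1$. Its cubic Taylor polynomial at $\mu$ therefore has remainder $O(|u-\mu|^4)$ on all of $[-1,1]$. Substituting in (1) proves (3). □

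### A.2 On Spherical Scores

Let $M(b,\mu)$ be the maximum of $\mathbb E[fL_{e,b}]$ over labelings of mean $\mu$, and put $r=b\sqrt{2/d}$.

**Lemma 2.** *Uniformly in $b$ and in $|\mu|\le\mu_0<1$:*

*(a) $M=2\phi(s)(1+s\kappa_3/6)+O(1/d)$, where $s=s(\mu)$.*

*(b) $M^2=w_0^2-(\mu+w_0\kappa_3/6)^2+w_0^2(\kappa_3^2-\kappa_4)/12+O(|\mu|^3+|r|^3)$.*

*Moreover:*

*(c) If $s$ is fixed, and sequences of labelings $f$ and scores $L$ satisfy $\mathbb Ef\to-F(s)$ and $\mathbb E[fL]\to2\phi(s)$, then $\|f-\operatorname{sgn}(L-s)\|_1\to0$.*

*Proof.* The characteristic function of $L$ is
$$\chi(\xi)=(1-ir\xi)^{-d/2}\exp\Big(-\frac{idr\xi}2-\frac{a^2\xi^2}{2(1-ir\xi)}\Big).$$
For $|r\xi|<1$, it equals $\exp(-\xi^2/2+\Omega)$ with $\Omega=\sum_{j\ge3}(i\xi)^jr^{j-2}(a^2/2+b^2/j)$. This gives (2) and the asymptotic normality of $L$.

Let $d\ge16$ and $r\neq0$. For $|\xi|\le|r|^{-1/3}$ we have $|\Omega|\le1$, so
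$$\chi(\xi)=e^{-\xi^2/2}\Big[1+\tfrac{\kappa_3}6(i\xi)^3+\tfrac{\kappa_4}{24}(i\xi)^4+\tfrac{\kappa_3^2}{72}(i\xi)^6+O\big(|r|^3(|\xi|^5+|\xi|^9)\big)\Big].$$
For larger $|\xi|$, both $\chi$ and its approximation are $O(|r|^3)$, because $|\chi|$ decreases in $|\xi|$. Now use $|y|=\pi^{-1}\int_{\mathbb R}(1-\cos\xi y)\xi^{-2}d\xi$ and $\mathbb E[|Z-m|He_j(Z)]=2\phi(m)He_{j-2}(m)$. Uniformly in $m$, we obtain
$$\mathbb E|L-m|=\mathbb E|Z-m|+2\phi(m)\Big[\tfrac{\kappa_3}6m+\tfrac{\kappa_4}{24}He_2(m)+\tfrac{\kappa_3^2}{72}He_4(m)\Big]+O(|r|^3).\tag{5}$$
This is trivially true when $r=0$.

For every $m$ we have $\mathbb E[fL]\le\mathbb E|L-m|+\mu m$. Equality holds for $f=\operatorname{sgn}(L-m_*)$ and $m=m_*$, where $m_*$ is the quantile that gives mean $\mu$. Thus
$$M=\min_m\,(\mathbb E|L-m|+\mu m).$$
By Chebyshev's inequality, $m_*$ is bounded. The function $\mathbb E|Z-m|+\mu m$ has second derivative $2\phi(m)$ and minimum $2\phi(s)$ at $m=s$. Comparing $m_*$ with $s$ in (5) gives $c(m_*-s)^2\le C|r||m_*-s|+Cr^2$. Hence $m_*=s+O(|r|)$, and (a) follows.

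In particular $m_*=O(|\mu|+|r|)$. For $m$ in this range, (5) gives
$$\mathbb E|L-m|+\mu m=w_0\Big[1+\frac{m^2}2+\frac{\kappa_3m}6+\frac{\kappa_3^2-\kappa_4}{24}\Big]+\mu m+O(|\mu|^3+|r|^3).$$
Minimizing the quadratic and squaring proves (b).

For (c), we have
$$\mathbb E\big[|f-\operatorname{sgn}(L-s)|\,|L-s|\big]=\mathbb E|L-s|-\mathbb E[fL]+s\,\mathbb Ef\to0 .$$
For each $\eta>0$, the upper limit of the $L^1$ distance is therefore at most $2P(|Z-s|\le\eta)$. Let $\eta\to0$. □

The parameters of any labeling satisfy $w\le M(b,\mu)\le1$. Since $\kappa_3\to0$, raising $w$ to $M$ increases the main terms of (3) by at least $c(M-w)/d$ when $d$ is large. Also $A=2\phi(s)^2\psi''(\mu)$ and $\Gamma=s+2\phi(s)\psi'''(\mu)/\psi''(\mu)$. Lemma 2(a) therefore yields, for $|\mu|\le\mu_0$,
$$S(f)\le\frac{A(s)}d\Big(1+\frac{\Gamma(s)\kappa_3}3\Big)-\frac cd\,(M-w)+O(d^{-2}),\tag{6}$$
with equality up to $O(d^{-2})$ when $w=M$.

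**Lemma 3.** *Let $g\in\mathcal V_2$ with $\|g\|\le1$, and let $\bar g$ be its average over orthogonal transformations of $z$. Uniformly in $g$,*
$$\bar g=c_0+c_1x_1^2+c_2x_1Q+c_3Q^2+o(1)x_1+o(1)Q,\qquad |c_i|\le C.$$

*Proof.* We have $\bar g\in\mathcal V_2$ and $\|\bar g\|\le1$. Since $|z|^2=|x|^2-x_1^2$, it is a quadratic polynomial in $(x_1,Q)$. The joint moments of this pair converge to those of two independent standard normals. The Gram matrix of the six monomials thus has an invertible limit, which bounds the coefficients. Orthogonality to $x_1$ and $Q$ then forces the linear coefficients to vanish in the limit. □

### A.3 Proof of Theorem 1

*Step 1: Maximizers are nearly balanced.* Let $h=\operatorname{sgn}x_1$. By (3), $S(h)=\lambda/(2d)+O(d^{-2})$. The coordinates of $X$ in any orthonormal basis are independent, so $\sum_iI(\theta_i^TX;Y_0)\le H(Y_0)$. Averaging over bases and using data processing gives $S(f)\le H(Y_0)/d$. Hence maximizers have $|\mu|\le\mu_0$ for some $\mu_0<1$.

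By (6), they satisfy $A(s)(1+\Gamma(s)\kappa_3/3)\ge A(0)-C/d$. Comparing the Gaussian measure of a centered square with that of the centered disk of equal area gives $F(s)^2\le1-e^{-2s^2/\pi}$ (Pólya, 1949). Thus $A(s)\le A(0)e^{-(1-2/\pi)s^2}$. Since $\Gamma(s)=O(|s|)$, we get $s^2\le C|s|/\sqrt d+C/d$. Together with (3) and $w\le M$, this gives
$$\mu=O(d^{-1/2}),\qquad w\to w_0.\tag{7}$$

*Step 2: A finer expansion.* Consider any sequence satisfying (7), rotated so that $e=e_1$. By Lemma 2(c), $\|f-\operatorname{sgn}L\|\to0$, where $L=L_{e,b}$. For unit $g\in\mathcal V_2$, we have $\mathbb E[g\operatorname{sgn}L]=\mathbb E[\bar g\operatorname{sgn}L]$. Along any subsequence on which $b$ and the coefficients in Lemma 3 converge, this tends to the mean of an odd function of two independent normals, which is zero. Hence $\|f_2\|\to0$.

With $U=Rf-\mu$, Lemma 1 now gives $\mathbb EU^2=w^2/d+o(d^{-2})$. On $[-1,1]$ we have $\psi(u)=\rho^2u^2/2+\rho^4u^4/12+O(u^6)$, so
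$$S(f)=\frac{\rho^2}2\mathbb EU^2+\frac{\rho^4}{12}\big(6\mu^2\mathbb EU^2+4\mu\mathbb EU^3+\mathbb EU^4\big)+O(d^{-3}).$$
Put $\nu=\mu/w_0$. By (4) and Lemma 1(c),
$$\frac{2d}\lambda S(f)=\frac{w^2}{w_0^2}+\lambda\Big(\nu^2+\frac23\nu\kappa_3+\frac3{2d}+\frac{\kappa_4}{12}\Big)+o(1/d).\tag{8}$$
Taking $f=h$ gives the expansion for the hyperplane.

*Step 3: The upper bound.* Use $w\le M(b,\mu)$ and Lemma 2(b) in (8), complete the square in $\nu$, and substitute (2):
$$\begin{aligned}\frac{2d}\lambda S(f)&\le1+\frac{3\lambda}{2d}-(1-\lambda)\Big(\nu^2+\frac{\kappa_4}{12}\Big)+\frac{2\lambda-1}3\nu\kappa_3+\frac{\kappa_3^2}{18}+o(1/d)\\&=1+\frac{3\lambda/2+\Pi(b^2)}d-(1-\lambda)\Big(\nu-\frac{(2\lambda-1)\kappa_3}{6(1-\lambda)}\Big)^2+o(1/d).\end{aligned}\tag{9}$$
Since
$$\Pi'(B)=\frac{(1-B)(6\lambda-3-KB)}{6(1-\lambda)},$$
the unique maximizer of $\Pi$ on $[0,1]$ is $B_*$. Also $\Pi(0)=0$.

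*Step 4: Attainment and shape.* Let $b_*=\sqrt{B_*}$ and $L_*=L_{e_1,b_*}$. Choose $\mu$ so that the square in (9) vanishes at $b=b_*$, and let $f=\operatorname{sgn}(L_*-m)$ have this mean. Its parameters satisfy
$$M(b_*,\mu)=w\,\mathbb E[L_{e,b}L_*]\le w\le M(b,\mu).$$
Both ends tend to $w_0$, so (7) holds and $b\to b_*$. Using $w\ge M(b_*,\mu)$ in (8) gives the matching lower bound.

Consequently, every sequence of maximizers has $b^2\to B_*$, and the square in (9) is $o(1/d)$. After replacing $f$ by $-f$ if necessary, $b\ge0$ and $\mathbb E[fL_{e,b_*}]\to w_0$. Lemma 2(c) completes the proof. □

The bound on the square gives the imbalance stated in Remark 2. If $\nu=0$ is imposed, Steps 2–4 apply with $\Pi$ replaced by $B(3-B)^2/9-(1-\lambda)B(2-B)$. Its derivative is $(1-B)(6\lambda-3-B)/3$, which gives the rest of the remark.

### A.4 Proof of Corollary 1.1

The best accuracy is $\frac12+\frac12\sup_\theta\mathbb E_t|Rf(\theta,t)|$. It is $\frac12$-Lipschitz in $f\in L^1$, so we may compute it for $f=\operatorname{sgn}L_{e,b_*}$. The case $B_*=0$ is immediate.

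Otherwise put $\varrho=\sqrt{1-B_*}\,e^T\theta$. With $t=\theta^TX$, we have $L_{e,b_*}=\varrho t+b_*(t^2-1)/\sqrt{2d}+L'$. Here $L'$ is independent of $t$ and asymptotically $\mathcal N(0,1-\varrho^2)$, uniformly in $\theta$. Hence
$$\mathbb E_t|Rf|=\mathbb E\big|F\big(\varrho t/\sqrt{1-\varrho^2}\big)\big|+o(1)=\tfrac2\pi\arcsin|\varrho|+o(1).$$
The main term is largest at $\theta=e$, which gives the stated accuracy. The last claim follows from $I(\theta^TX;Y)\le\mathbb E_t\psi(Rf)\le\mathbb E_t|Rf|$. □

### A.5 Proof of Theorem 2

Here $\lambda<1/2$, so $\rho<1$ and $\psi$ is smooth on $[-1,1]$. We must control perturbations of arbitrarily small probability, including those far from the origin. Define
$$\mathcal T=\big\{|x_1|\le d^{1/4},\ \big||z|^2-d\big|\le d^{3/4}\big\},\qquad \omega(x)=\frac{\min(1,|x_1|)}{1+|z|^2/d}.$$
Standard normal and chi-square tail bounds give $P(X\notin\mathcal T)\le Ce^{-c\sqrt d}$.

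**Lemma 4.** *If $|u|\le2$, then $\|(1+N)^{-1}u\|^2\le C\,\mathbb E|u|\omega$. If also $u=0$ on $\mathcal T$ and $d$ is large, then $\mathbb E[|u|(d+|X|^2)]\le d^{-2}(\mathbb E|u|\omega)^{1/2}$.*

*Proof.* Let $\mathbb E_1$ denote integration in $x_1$ alone, and put $k(z)=\mathbb E_1[|u|\min(1,|x_1|)]$. Splitting at $|x_1|=\sqrt k$ gives $\mathbb E_1[|u|1_{|x_1|\le1}]\le C\sqrt k$. Also $\mathbb E_1[u^21_{|x_1|>1}]\le2k$. For any $g$, therefore,
$$|\mathbb E_1[ug]|\le C\sqrt k\,\Big(\sup_{|x_1|\le1}|g|+(\mathbb E_1g^2)^{1/2}\Big).\tag{10}$$
For a polynomial $g$, the Sobolev inequality on $[-1,1]$ and Cauchy–Schwarz in $z$ give
$$\mathbb E[ug]^2\le C\,\mathbb E[|u|\omega]\;\mathbb E\big[(1+|z|^2/d)(g^2+(\partial_1g)^2)\big].$$
Integration by parts gives $\mathbb E|z|^2g^2=(d-1)\mathbb Eg^2+2\mathbb E[g\,z^T\nabla_zg]$, and hence $\mathbb E|z|^2g^2\le2d\,\mathbb Eg^2+4\mathbb E|\nabla g|^2$. Apply this to $g$ and to $\partial_1g$. The last factor above is then at most
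$$C\Big(\|g\|^2+\sum_i\|\partial_ig\|^2+\sum_{i,j}\|\partial_i\partial_jg\|^2\Big)\le C\|(1+N)g\|^2 .$$
Duality proves the first claim.

For the second, apply (10) to $|u|$ and $g=(d+|x|^2)1_{\mathcal T^c}$. For each $z$, the supremum in (10) is at most $2(\mathbb E_1g^2)^{1/2}$. Cauchy–Schwarz in $z$ finishes the proof, since $\mathbb E[(1+|z|^2/d)g^2]\le Cd^2e^{-c\sqrt d}$. □

**Lemma 5.** *Let $h=\operatorname{sgn}x_1$ and $G(x)=\mathbb E_\theta\,\psi'(Rh(\theta,\theta^Tx))$. For large $d$, $G$ has the sign of $x_1$ and $|G|\ge c\,\omega/d$ everywhere. Uniformly on $\mathcal T$,*
$$G(x)=\frac{\rho^2w_0\,x_1}d\Big(1+\frac{3\lambda+o(1)}d\Big).$$

*Proof.* Write $\theta=(\theta_1,c_\theta\eta)$, where $c_\theta=\sqrt{1-\theta_1^2}$ and $\eta$ is uniform on $\mathbb S^{d-2}$, independently of $\theta_1$. Put $\tau=\theta_1^2/c_\theta$ and $J=\psi'\circ F$. Since $Rh=F(\theta_1t/c_\theta)$, we have $G(x)=\mathbb EJ(\tau x_1+\theta_1\eta^Tz)$. As $J$ is odd, $G(0,z)=0$, so
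$$G(x)=x_1\int_0^1\mathbb E[\tau J'(y)]\,d\xi,\qquad y=\xi\tau x_1+\theta_1\eta^Tz.$$
On all of $\mathbb R$,
$$0<J'(y)=\frac{2\rho^2\phi(y)}{1-\rho^2F(y)^2}=\rho^2w_0\big[1+(\lambda-\tfrac12)y^2+O(y^4)\big].$$
The moments of $\theta_1$ give $\mathbb E\tau=1/d+3/(2d^2)+O(d^{-3})$. On $\mathcal T$ they also give $\mathbb E\tau y^2=(3+o(1))/d^2$ and $\mathbb E\tau y^4=O(d^{-3})$. This proves the expansion.

Next let $|x_1|\le1$, and consider the event $\{1\le d\theta_1^2\le4,\ |\eta^Tz|\le\sqrt d\}$. On it, $\tau\ge1/d$ and $|y|\le3$. Its probability is at least $c\min(1,d/|z|)\ge c/(1+|z|^2/d)$, because the density of $\sqrt d\,\eta_1$ is bounded below on $[-1,1]$. This gives $|G|\ge c\,\omega/d$. Monotonicity in $x_1$ extends the bound to $|x_1|>1$. □

Suppose that, for infinitely many $d$, some maximizer $f$ is not of the form $\operatorname{sgn}(e^Tx)$. Rotate it so that $\mathbb E[fX]$ points along $e_1$, and put $v=f-h$. Appendix A.3, with $B_*=0$, gives $\|v\|\to0$ and $\mu=o(d^{-1/2})$. Note that $vx_1\le0$ and $h_1=w_0x_1$, so $v_1$ lies in the span of $x_1$ and $Q$.

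Split $v=v^{\rm in}+v^{\rm out}$ with $v^{\rm in}=v1_{\mathcal T}$, and set
$$D=\mathbb E|v^{\rm in}x_1|,\qquad \Delta=\mathbb E|v^{\rm out}|\omega,\qquad \beta=\mathbb E[v^{\rm in}Q],\qquad \zeta=\beta/\sqrt d,$$
$$\mathcal E=D+\Delta,\qquad \delta=\mu^2+\mathcal E/d.$$
Then $\mathcal E>0$ and $\mathcal E\to0$. Elements of $\mathcal P_2$ have Hermite degree at most four, so Lemmas 1(b) and 4 give
$$\beta^2\le CD,\qquad \|v_2\|^2\le C\mathcal E,\qquad \|v_2^{\rm out}\|^2\le C\Delta,\qquad \|Rv_{\ge3}\|^2\le Cd^{-3}\mathcal E.\tag{11}$$
By Lemma 4, the correlations of $v^{\rm out}$ with $1$, $x_1$ and $Q$ are at most $d^{-2}\sqrt\Delta$ in absolute value. In particular,
$$\|v_1+Dx_1-\beta Q\|\le2d^{-2}\sqrt\Delta.\tag{12}$$

*Step 1: Expansion at the hyperplane.* Taylor's formula gives
$$S(f)-S(h)=\mathbb E[Gv]+\frac{\rho^2}2\|Rv\|^2+\mathbb E[W(Rv)^2]-\psi(\mu),$$
where $W=\int_0^1(1-\xi)\big(\psi''(R(h+\xi v))-\rho^2\big)d\xi$. We have $0\le W\le C$. Each $h+\xi v$ is a labeling, so Lemma 1 gives $\|R(h+\xi v)-w_0\theta_1t\|_8=o(d^{-1/2})$, uniformly in $\xi$. Hence
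$$\big\|W-\tfrac12\rho^2\lambda\,\theta_1^2t^2\big\|=o(1/d).$$
Let $V=\mu+\zeta(t^2-1)/\sqrt2$, so that $\|V\|_4^2=O(\delta)$. By (11), (12) and Lemma 1(a), $\|Rv_{\le2}-V\|_4^2=o(\delta)$. Also $\mathbb E[W(Rv_{\ge3})^2]\le Cd^{-3}\mathcal E=o(\delta/d)$. Cauchy–Schwarz then gives
$$\mathbb E[W(Rv)^2]=\frac{\rho^2\lambda}{2d}\,\mathbb E[t^2V^2]+o(\delta/d),\qquad \mathbb E[t^2V^2]=\mu^2+2\sqrt2\,\mu\zeta+5\zeta^2 .$$
Now apply Lemma 5 to $\mathbb E[Gv]=-\mathbb E|Gv|$, apply Lemma 1(a), (11) and (12) to $\|Rv\|^2$, and use $\psi(\mu)\ge\rho^2\mu^2/2$. Put $\Xi=(w_0-D)^2+\beta^2-w_0^2$. Multiplying $S(f)-S(h)\ge0$ by $2d/\rho^2$, we obtain
$$0\le\Xi-\frac{6\lambda w_0D}d-c\Delta+\frac Cd\|v_2\|^2+\lambda(\mu^2+2\sqrt2\,\mu\zeta+5\zeta^2)+o(\delta).\tag{13}$$

*Step 2: Bounding $\Xi$.* Write $(w_0-D,\beta)=w'(a',b')$ with $w'>0$ and $a'^2+b'^2=1$. The labeling $h+v^{\rm in}$ has correlation $w'$ with $L_{e_1,b'}$, and its mean is $\mu+o(\sqrt\delta)$. For this score,
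$$w_0\kappa_3=(3\sqrt2+o(1))\zeta,\qquad w_0^2\kappa_4=(24+o(1))\zeta^2,\qquad r=O(|\zeta|).$$
Since $\Xi=w'^2-w_0^2$, Lemma 2(b) gives
$$\Xi\le-\mu^2-\sqrt2\,\mu\zeta-\zeta^2+o(\delta).\tag{14}$$
Insert (14) in (13), and use (11) and $\lambda<1$. This yields $\mu^2+\Delta=O(\mathcal E/d)$. Thus $D>0$, $\Delta=o(D)$ and $\delta=O(D/d)$. Now (13) and (14) bound $\Xi$ from both sides, so $\Xi=O(D/d)$. Therefore
$$\beta^2=(2w_0+o(1))D.\tag{15}$$

*Step 3: The component $v_2$ is negligible.* Let $\bar v(z)=\mathbb E_1v^{\rm in}$. For fixed $z$, the function $v^{\rm in}\phi(x_1)$ has opposite signs on the two half-lines and is bounded in absolute value by $w_0$. A mass $m$ on a half-line with density at most $w_0$ has first moment at least $m^2/(2w_0)$. Hence $\|\bar v\|^2\le2w_0D$.

For $g\in\mathcal P_2$ with $\|g\|\le1$, write $g=g^0(z)+x_1g^1(x)$. Expanding in powers of $x_1$ and using hypercontractivity gives $\|g^0\|+\|g^1\|_8\le C$. By Hölder's inequality, $\mathbb E|v^{\rm in}x_1g^1|\le CD^{3/4}$, so
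$$\mathbb E[v^{\rm in}g]=\mathbb E[\bar vg^0]+O(D^{3/4}).\tag{16}$$
First take $g=Q$. Since $\|Q^0\|\to1$, (15) gives
$$\|\bar v-\beta Q^0\|^2\le2w_0D-\beta^2+o(D)=o(D).$$
Next take $g\in\mathcal V_2$. Replacing $g$ by $\bar g$ does not change $\mathbb E[Q^0g^0]$. Lemma 3 therefore gives
$$\mathbb E[Q^0g^0]=c_0\,\mathbb EQ^0+c_3\,\mathbb E(Q^0)^3+o(1)=o(1),$$
uniformly in $g$. By (16), $\|v_2^{\rm in}\|^2=o(D)$. With (11) and $\Delta=o(D)$, we conclude that $\|v_2\|^2=o(D)$.

*Step 4: The contradiction.* By (15), $\zeta\ne0$, $\delta=O(\zeta^2)$ and $6\lambda w_0D/d=(3\lambda+o(1))\zeta^2$. Inequalities (13) and (14) now give
$$0\le-\frac{\mu^2}2-(1-2\lambda)\Big(\zeta+\frac\mu{\sqrt2}\Big)^2+o(\zeta^2).$$
The quadratic form is negative definite because $\lambda<1/2$. This is a contradiction for large $d$. Every maximizer is therefore of the form $\operatorname{sgn}(e^Tx)$, and by rotation invariance all such labelings are maximizers. □

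### A.6 Proof of Theorem 3

The function $b(3-b^2)$ increases strictly from $-2$ to $2$ on $[-1,1]$, so (6) gives the upper bound. The labelings $\operatorname{sgn}(\pm Q-m)$ of mean $\mu$ have $b=\pm1$ and $w=M$, so one of them attains the bound.

If $\Gamma\ne0$, then (6) forces every sequence of maximizers to satisfy $b\to\operatorname{sgn}\Gamma$ and $w\to2\phi(s)$. Lemma 2(c), with $L=\pm Q$, gives their shape. For $f=\operatorname{sgn}(x_1-s)$ we have $f_1=2\phi(s)x_1+O(d^{-1/2})Q$, so (3) gives $S(f)=A(s)/d+O(d^{-2})$.

For $s>0$, $\Gamma(s)$ is strictly decreasing in $\rho$ and tends to $s$ as $\rho\to0$. It remains to show that it is negative at $\rho=1$, that is, $k(s):=4\phi F-s(1-F^2)>0$. We compute
$$k'=8\phi^2-1+F^2,\qquad k''=4\phi\,(F-4s\phi).$$
The ratio $F/(s\phi)=2\int_0^1e^{s^2(1-u^2)/2}du$ increases from $2$ to $\infty$. Thus $k'$ first decreases and then increases. Since $k'(0)=4/\pi-1>0$ and $k'(\infty)=0$, it is first positive and then negative. As $k(0)=k(\infty)=0$, we obtain $k>0$. □

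### A.7 Proof of Proposition 2

Let $h=\operatorname{sgn}(x_1-s)$ with $s>0$, and define $G$, $J$, $c_\theta$ and $\eta$ as in Lemma 5. Then
$$G(x)=\mathbb EJ\big((\theta_1^2x_1-s)/c_\theta+\theta_1\eta^Tz\big).$$
We have $|J(y)|\le C(1+y^2)$, also when $\rho=1$, and $\mathbb Ec_\theta^{-2}<\infty$ for $d\ge4$. Hence $G$ is continuous and grows at most quadratically. By convexity of $\psi$, every labeling $f$ with the same mean as $h$ satisfies
$$S(f)\ge S(h)+\mathbb E[G(f-h)].\tag{17}$$
By symmetry of $\eta$ and oddness of $J$, the values of $G$ on the decision boundary are
$$G(s,z)=-\frac12\,\mathbb E\int_{-sc_\theta}^{sc_\theta}J'(u+\theta_1\eta^Tz)\,du .$$
This is finite and negative at $z=0$. As $|y|\to\infty$, $J'(y)$ tends to $0$ if $\rho<1$ and to $\infty$ if $\rho=1$. By dominated convergence or Fatou's lemma, respectively, $G(s,z)$ tends to $0$ or to $-\infty$ as $|z|\to\infty$.

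Thus there are boundary points $x,x'$ with $G(x)>G(x')$. Change the label from $-1$ to $+1$ on a small set near $x$, and from $+1$ to $-1$ on a set of equal probability near $x'$. The mean is unchanged, and by (17) the SMI strictly increases. □
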